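\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{mdframed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Universal Tensor Methods for Separable Convex Functions with H\"older Continuous Higher-Order Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of $p$-order methods ($p\geq 2$) on convex functions of the form $\sum_i\varphi_i(\la a_i,x\ra)$, where the $p$th derivatives of the $\varphi_i$ are $\nu$-H\"older continuous with constants $H_i$. For general convex functions of this smoothness, the optimal bound is $\cO(\epsilon^{-2/[3(p+\nu)-2]})$. We give a black-box method that needs only $\cO(\epsilon^{-2/[3(p+\nu)]})$ calls of the oracle when $\sum_iH_i\|a_i\|^{p+\nu}$ is bounded, whatever the dimension and the number of terms. For losses with Lipschitz second derivative, the rate improves from $k^{-7/2}$ to $k^{-9/2}$. The method knows neither $\nu$ nor the constants $H_i$ nor the vectors $a_i$. A matching lower bound holds for all deterministic methods, and for randomized methods with bounded test points. More generally, when $p+\nu>2$ and smoothness is measured by an unknown operator, we attain the optimal deterministic complexity for every spectrum, up to logarithmic factors. For $p=3$ this requires only Hessians, which gives a second-order method with complexity $\tilde{\cO}(\epsilon^{-1/6})$ for losses with Lipschitz third derivative.
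\end{abstract}

\section{Introduction}

\subsection{Motivation}
In \cite{GN}, Grapiglia and Nesterov extended the cubic Newton method \cite{NP} and its tensor counterparts \cite{NES1} to convex functions with $\nu$-H\"older continuous $p$th derivatives. They obtained an accelerated scheme with complexity $\cO(\epsilon^{-1/(p+\nu)})$, a slower universal scheme for unknown $\nu$, and a lower bound of order
\begin{equation}
\left(\frac{H_{f,p}(\nu)R^{p+\nu}}{\epsilon}\right)^{\frac{2}{3(p+\nu)-2}}.
\label{eq:old}
\end{equation}
Here $H_{f,p}(\nu)$ is the H\"older constant and $R$ bounds the initial distance to a solution; for $\nu=1$ see also \cite{ASS,NES1}. Methods based on the acceleration of Monteiro and Svaiter \cite{MS} later attained (\ref{eq:old}), first up to a logarithm \cite{SJM} and then up to a constant \cite{CHJJS} (also \cite{KG} for $\nu=1$). For $p=2$, the method of \cite{CHJJS} does not need $\nu$. For $p=3$ and $\nu=1$, the exponent $1/5$ can be reached with Hessians only, and it is optimal even for randomized methods; see \cite{DORN}, which builds on \cite{NES2}.

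The conclusion of \cite{GN} names separable objectives as a case in which high-order derivatives may be cheap enough to use. The basic example is the empirical risk of a linear model,
\begin{equation}
f(x)=\frac1m\sum_{i=1}^m\ell_i(\la a_i,x\ra),\qquad \|a_i\|\leq1,\quad H_{\ell_i,p}(\nu)\leq\cH .
\label{eq:erm}
\end{equation}
Here $H_{f,p}(\nu)\leq\cH$, with equality for some data. Moreover, the hard functions behind (\ref{eq:old}) are themselves separable. It is therefore natural to expect that (\ref{eq:old}), with $\cH$ in place of $H_{f,p}(\nu)$, is the complexity of minimizing (\ref{eq:erm}). To our knowledge, no better bound independent of $m$ and of the dimension was available, except under further assumptions on the losses such as quasi-self-concordance \cite{BALL}.

In this paper we show that the expectation is wrong, and we find the true complexity. There are three main results.
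\begin{enumerate}
\item We propose a tensor method that minimizes (\ref{eq:erm}) with
\[
\cO\Big(1+\big(\cH R^{p+\nu}/\epsilon\big)^{\frac{2}{3(p+\nu)}}\Big)
\]
calls of the usual oracle for $f$. After $k$ calls, the guaranteed error is smaller by a factor of order $k$ than the one given by (\ref{eq:old}). The method is told nothing about $\nu$, $\cH$ or the data.
\item For $p+\nu>2$, we let the smoothness be measured by an unknown operator with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$. Up to logarithmic factors, $H_{f,p}(\nu)$ in (\ref{eq:old}) can then be replaced by $\lambda_{d+1}$ at an additive cost of $d$ calls, for all $d$ simultaneously. When $p=3$, a second-order oracle is enough.
\item We prove matching lower bounds. Among deterministic methods, the first result is optimal up to a constant in high dimension, and the second is optimal up to logarithmic factors for each individual operator.
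\end{enumerate}

The reason for the gain is that the Taylor models of (\ref{eq:erm}) cannot be inaccurate along many orthogonal directions, even if the base points vary. Whenever a model is found to be inaccurate, we shrink the trust region along the directions responsible. The acceleration scheme is built so that it pays for this only through the \emph{volume} of the trust region.

The closest earlier work is the following. Liu et al.\ \cite{LIU} minimize $\mu$-strongly convex quadratics with $\tilde{\cO}(\min_d\{d+\sqrt{\lambda_d/\mu}\})$ gradients, where $\lambda_d$ are the eigenvalues of the Hessian. Their bound for convex functions with Lipschitz Hessian retains the term $\epsilon^{-2/7}$. Accelerated methods driven by centers of localization sets appear in \cite{LOG,MBGM}, for $\ell_q$-balls and a known norm, and \cite{LOG} includes high-order oracles. We also borrow several ideas: centers of gravity \cite{LEV} and their use with log-concave measures in learning \cite{GNT}, space dilation \cite{SHOR}, steps of fixed radius \cite{BALL}, gap reduction by stages \cite{LAN}, and the alternative between making progress and learning a direction of a matrix \cite{KOS}.

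\subsection{Contents}
Section 2 describes the problem classes and the constants that govern our estimates. Section 3 contains the main method and its analysis. Section 4 treats general spectra and second-order oracles. Lower bounds are proved in Section 5. Technical lemmas are collected in Appendix A.

\subsection{Notations and Generalities}
We work in $\E=\R^n$ with the standard inner product and norm. Matrices and multilinear forms carry the induced norms, and $\|\cdot\|_F$ is the Frobenius norm. The norm of a symmetric form is attained at equal arguments (see \cite[Section 1.3]{GN}). As in \cite{GN}, $\Phi_{y,p}$ denotes the Taylor polynomial of degree $p$ of $f$ at $y$. Throughout,
\[
s=p+\nu,\qquad p\geq2,\quad \nu\in[0,1].
\]
For $G\succ0$, let $\|g\|_G=\la g,Gg\ra^{1/2}$ and $\cE(G)=\{h:\la G^{-1}h,h\ra\leq1\}$. For $h\in\cE(G)$, we measure stationarity by
\[
\delta_G(g,h)=\max_{w\in\cE(G)}\la g,h-w\ra=\la g,h\ra+\|g\|_G .
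\]
This quantity vanishes when $h$ minimizes over $\cE(G)$ a function whose gradient at $h$ is $g$. Clearly,
\begin{equation}
\delta_I(g,h)\leq\delta_I(g',h)+2\|g-g'\|,\qquad \|h\|\leq 1.
\label{eq:lip}
\end{equation}
A call of the $p$-order oracle returns $f$ and its first $p$ derivatives at one point. Constants hidden in $\cO(\cdot)$ depend only on $p$, and $\tilde{\cO}(\cdot)$ also hides logarithms.

\section{Problem Statement}

Our problem is
\begin{equation}
\min_{x\in\E}f(x),
\label{eq:problem}
\end{equation}
where $f$ is convex and $p$ times continuously differentiable. We are given $x_0\in\E$ and $R>0$, and we assume:
\begin{itemize}
\item[\textbf{H1}] Problem (\ref{eq:problem}) has a solution $x^*$ with $\|x^*-x_0\|\leq R$.
\end{itemize}
Write $f^*=f(x^*)$. The H\"older constants of \cite{GN} are
\[
H_{f,p}(\nu)=\sup_{x\neq y}\frac{\|D^pf(x)-D^pf(y)\|}{\|x-y\|^\nu}.
\]
We call $f$ \emph{separable with constant $\cH$} if
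\begin{equation}
f(x)=q(x)+\sum_{i=1}^m\varphi_i(\la a_i,x\ra),\qquad
\sum_{i=1}^mH_{\varphi_i,p}(\nu)\|a_i\|^s\leq\cH,
\label{eq:sep}
\end{equation}
where $q$ is a polynomial of degree at most $p$. This covers (\ref{eq:erm}), with or without a quadratic regularizer. The upper bounds will use separability only through the following condition.
\begin{itemize}
\item[\textbf{H2}] There is a matrix $\Sigma\succeq0$ such that, for all $x,y,h,u\in\E$,
\[
\left|(D^pf(x)-D^pf(y))[h,\dots,h,u,u]\right|\leq\|x-y\|^\nu\|h\|^{p-2}\la\Sigma u,u\ra .
\]
\end{itemize}
Taking $u=h$ shows that H2 implies $H_{f,p}(\nu)\leq\|\Sigma\|$. Differentiating term by term, we see that (\ref{eq:sep}) implies H2 with
\begin{equation}
\Sigma=\sum_{i=1}^mH_{\varphi_i,p}(\nu)\|a_i\|^{s-2}a_ia_i^T,\qquad \tr\Sigma\leq\cH .
\label{eq:sigma}
\end{equation}

Denote the error in the gradient of the Taylor model by
\[
e(y,h)=\nabla f(y+h)-\nabla\Phi_{y,p}(y+h).
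\]
We say that pairs $(h_j,u_j)$, $j=1,\dots,N$, are \emph{admissible} if
\begin{equation}
\|h_j\|\leq1,\quad\|u_j\|\leq1,\quad\sum_{j=1}^N\left(h_jh_j^T+u_ju_j^T\right)\preceq4I .
\label{eq:adm}
\end{equation}
This is a relaxed form of orthogonality. Our estimates depend on the constants
\begin{equation}
H_{f,p}(\nu,N)=\sup\ \min_{1\leq j\leq N}\frac{|\la e(y_j,\rho h_j),u_j\ra|}{\rho^{s-1}},
\label{eq:HN}
\end{equation}
where the supremum is taken over $\rho>0$, points $y_j\in\E$ and admissible pairs. The following lemma shows how they decay with $N$.

\begin{lemma}
\label{lem:decay}
Let $N\geq1$.
\begin{itemize}
\item[(a)] $H_{f,p}(\nu,N)\leq H_{f,p}(\nu)$.
\item[(b)] Under H2, $H_{f,p}(\nu,N)\leq2\tr\Sigma/N$.
\item[(c)] If $f(x)=\varphi(Ax)$ for a matrix $A$, then $H_{f,p}(\nu,N)\leq2^sH_{\varphi,p}(\nu)\|A\|_F^sN^{-s/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\|h\|,\|u\|\leq1$ and $\omega=\rho^{1-s}|\la e(y,\rho h),u\ra|$. Taylor's formula gives
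\[
\la e(y,\rho h),u\ra=\frac{\rho^{p-1}}{(p-2)!}\int_0^1(1-t)^{p-2}\left(D^pf(y+t\rho h)-D^pf(y)\right)[h,\dots,h,u]\,dt .
\]
Hence $\omega\leq H_{f,p}(\nu)$, which proves (a).

A symmetric bilinear form satisfies $4b(h,u)=b(h+u,h+u)-b(h-u,h-u)$. Applying this to the last two arguments, we get from H2 that $\omega\leq\frac12(\la\Sigma h,h\ra+\la\Sigma u,u\ra)$. By (\ref{eq:adm}), the sum of these bounds over $N$ admissible pairs is at most $2\tr\Sigma$. This proves (b).

In case (c), $\omega\leq H_{\varphi,p}(\nu)\|Ah\|^{s-1}\|Au\|$. By (\ref{eq:adm}), one of the pairs satisfies $\|Ah_j\|^2+\|Au_j\|^2\leq4\|A\|_F^2/N$, and the claim follows.
\end{proof}

\section{Tensor schemes with cuts and dilations}

We first describe a procedure that receives a point $x$ with $f(x)-f^*\leq\Delta$ and an integer $N\geq1$, and tries to improve the bound to $\frac34\Delta$. Its parameters are
\begin{equation}
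\tau=\frac1N,\qquad\sigma=\frac{R}{\sqrt N},\qquad\rho=2\sigma\tau=\frac{2R}{N^{3/2}}.
\label{eq:par}
\end{equation}
Let $\mu$ be the Gaussian measure with mean $x_0$ and covariance $\sigma^2I$. The procedure keeps a polyhedron $Q$, which localizes the solution, and a matrix $G$, which gives the shape of the trust region. Each iteration computes
\begin{equation}
z=\frac1{\mu(Q)}\int_Qw\,d\mu(w),\qquad y=(1-\tau)x+\tau z,
\label{eq:zy}
\end{equation}
and then an approximate stationary point of the Taylor model in the ellipsoid $y+\rho\,\cE(G)$:
\begin{equation}
x^+=y+\rho h,\qquad h\in\cE(G),\qquad\rho\,\delta_G(\nabla\Phi_{y,p}(x^+),h)\leq\frac{\tau\Delta}4 .
\label{eq:trial}
\end{equation}
The answer of the oracle at $x^+$ decides which one of $x$, $Q$ and $G$ is updated.

\begin{mdframed}
\noindent\textbf{Algorithm 1. Gap Reduction by Cuts and Dilations}\\[0.15cm]
\textbf{Step 0.} Given $x$, $\Delta$ and $N$, set $Q:=\E$ and $G:=I$.\\
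\textbf{Step 1.} Compute $z$ and $y$ by (\ref{eq:zy}).\\
\textbf{Step 2.} Find $h$ and $x^+$ satisfying (\ref{eq:trial}), and set $g=\nabla f(x^+)$. If $g=0$, return $x^+$ with \emph{success}.\\
\textbf{Step 3.} Perform the first of the following updates that applies.\\
\textbf{Step 3.1 (descent).} If $f(x^+)\leq f(x)-\tau\Delta/4$, set $x:=x^+$.\\
\textbf{Step 3.2 (cut).} If $\rho\,\delta_G(g,h)\leq\tau\Delta/2$, set $Q:=\{w\in Q:\la g,w-z\ra\leq0\}$.\\
\textbf{Step 3.3 (dilation).} Set
\[
u=\frac12\left(h+\frac{Gg}{\|g\|_G}\right),\qquad G:=G-\frac14\left(hh^T+uu^T\right).
\]
\textbf{Step 4.} After $N$ descents or $3N$ cuts, return $x$ with \emph{success}. After $N$ dilations, return $x$ with \emph{failure}. Otherwise, go to Step 1.
\end{mdframed}

\begin{remark}
Any stationary point of $\Phi_{y,p}$ on the ellipsoid satisfies (\ref{eq:trial}). Thus, as in \cite{GN}, the model need not be convex and need not be minimized globally. For $p=2$ this is the standard trust-region subproblem. The vector $z-x_0$ lies in the span of the normals of the cuts. So $z$ is given by an integral in dimension at most $3N$, which does not involve the oracle and can be approximated by sampling \cite{LV}. We take $z$ to be exact and count only calls of the oracle.
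\end{remark}

We begin with the elementary properties of the procedure.

\begin{lemma}
\label{lem:basic}
Algorithm 1 stops after fewer than $5N$ iterations. Throughout the run,
\begin{equation}
\mu(Q)\geq e^{-3N},\qquad0\prec G\preceq I,\qquad\det G\geq2^{-N}.
\label{eq:inv}
\end{equation}
If the input satisfies $\|x-x_0\|\leq5R$, then so do all the points $x$, $y$ and $x^+$.
\end{lemma}

\begin{proof}
The number of iterations is bounded by Step 4. Each cut retains at least a fraction $1/e$ of $\mu(Q)$, by (\ref{eq:grunbaum}). In a dilation, $h$ and $u$ belong to $\cE(G)$. Hence the new matrix is $G^{1/2}(I-Z)G^{1/2}$ with $Z\succeq0$ and $\tr Z\leq\frac12$. It is positive definite, and $\det(I-Z)\geq1-\tr Z\geq\frac12$. This proves (\ref{eq:inv}).

For a unit vector $v$ and $t>0$, Jensen's inequality gives
\[
e^{t\la v,z-x_0\ra}\leq\frac1{\mu(Q)}\int_\E e^{t\la v,w-x_0\ra}d\mu(w)\leq e^{3N+t^2\sigma^2/2}.
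\]
Choosing $t=\sqrt{6N}/\sigma$, we obtain $\|z-x_0\|\leq\sqrt6R$. Since $x^+=(1-\tau)x+\tau(z+2\sigma h)$ and $\sqrt6+2<5$, the last claim follows by induction.
\end{proof}

The next lemma justifies the report of success. It uses no bound on the smoothness of $f$.

\begin{lemma}
\label{lem:success}
Suppose that H1 holds and that the input satisfies $f(x)-f^*\leq\Delta$. If Algorithm 1 returns $\bar x$ with success, then $f(\bar x)-f^*\leq\frac34\Delta$.
\end{lemma}

\begin{proof}
If $g=0$, the output is optimal. After $N$ descents, the value of $f$ has decreased by at least $\Delta/4$. It remains to consider a run with $3N$ cuts.

Suppose that $f(\bar x)-f^*>\frac34\Delta$. Since $f(x)$ never increases, the same inequality holds for $x$ at every iteration. Consider an iteration that ends with a cut, and let $w=(1-\tau)x+\tau x^*$. By convexity and the tests in Steps 3.1 and 3.2,
\begin{align*}
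\la g,x^+-w\ra&\geq f(x^+)-f(w)\geq f(x^+)-f(x)+\tau(f(x)-f^*)\\
&>\frac{\tau\Delta}2\geq\rho\la g,h\ra+\rho\|g\|_G .
\end{align*}
As $x^+-w=\tau(z-x^*)+\rho h$ and $\rho=2\sigma\tau$, this gives
\begin{equation}
\la g,z-x^*\ra>2\sigma\|g\|_G\geq2\sigma\|g\|_{\bar G},
\label{eq:margin}
\end{equation}
where $\bar G\preceq G$ is the final matrix. Let $g_1,\dots,g_{3N}$ be the normals of the cuts. By (\ref{eq:margin}), the final polyhedron $Q$ contains
\[
x^*+\left\{w:\ |\la g_j,w\ra|\leq2\sigma\|g_j\|_{\bar G},\ j=1,\dots,3N\right\}.
\]
Lemma \ref{lem:gauss}, together with (\ref{eq:inv}) and $R^2/\sigma^2=N$, now yields
\[
\mu(Q)\geq e^{-N/2}\,2^{-N/2}\,(0.95)^{3N}>(0.36)^N .
\]
On the other hand, (\ref{eq:grunbaum}) gives $\mu(Q)\leq(1-1/e)^{3N}<(0.26)^N$. This is a contradiction.
\end{proof}

A failure, in turn, shows that $N$ was too small.

\begin{lemma}
\label{lem:failure}
If Algorithm 1 returns with failure, then for every $\nu\in[0,1]$,
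\[
\Delta<2^{s+3}H_{f,p}(\nu,N)R^sN^{-(3s-2)/2}.
\]
\end{lemma}

\begin{proof}
Consider an iteration that ends with a dilation. By the definition of $u$ and (\ref{eq:trial}),
\[
2\rho\la g,u\ra=\rho\,\delta_G(g,h)>\frac{\tau\Delta}2,\qquad
2\rho\la\nabla\Phi_{y,p}(x^+),u\ra\leq\rho\,\delta_G(\nabla\Phi_{y,p}(x^+),h)\leq\frac{\tau\Delta}4 .
\]
Subtracting, we obtain $\rho\la e(y,\rho h),u\ra>\tau\Delta/8$.

The vectors $h_j,u_j$ of the $N$ dilations have norm at most one, because $G\preceq I$. Moreover, $\sum_j(h_jh_j^T+u_ju_j^T)=4(I-\bar G)\preceq4I$, where $\bar G$ is the final matrix. So these pairs are admissible, and (\ref{eq:HN}) gives $\rho^sH_{f,p}(\nu,N)>\tau\Delta/8$. It remains to substitute (\ref{eq:par}).
\end{proof}

The complete method reduces $\Delta$ after a success and doubles $N$ after a failure.

\begin{mdframed}
\noindent\textbf{Algorithm 2. Universal Tensor Method with Cuts and Dilations}\\[0.15cm]
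\textbf{Step 0.} Given $x_0$, $R$ and $\epsilon>0$, find $h$ such that $\|h\|\leq1$ and
\[
R\,\delta_I(\nabla\Phi_{x_0,p}(x_0+Rh),h)\leq\epsilon .
\]
Set $x:=x_0+Rh$, $\Delta:=R\,\delta_I(\nabla f(x),h)$ and $N:=1$.\\
\textbf{Step 1.} If $\Delta\leq\epsilon$, return $x$.\\
\textbf{Step 2.} Run Algorithm 1 with input $(x,\Delta,N)$, and replace $x$ by its output.\\
\textbf{Step 3.} In case of success, set $\Delta:=\frac34\Delta$. In case of failure, set $N:=2N$. Go to Step 1.
\end{mdframed}

We can now prove the main estimate. The parameters $\nu$, $K$ and $\beta$ appear only in the analysis.

\begin{theorem}
\label{thm:main}
Suppose that, for some $\nu\in[0,1]$ and $K,\beta\geq0$,
\begin{equation}
H_{f,p}(\nu,N)\leq KN^{-\beta}\quad\text{for all }N\geq1,
\label{eq:class}
\end{equation}
and let $\kappa=\beta+(3s-2)/2$. Then Algorithm 2 stops after at most
\[
12+740\,\kappa\left(\frac{KR^s}\epsilon\right)^{1/\kappa}
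\]
calls of the $p$-order oracle. Under H1, its output satisfies $f(x)-f^*\leq\epsilon$.
\end{theorem}

\begin{proof}
Under H1, after Step 0 we have $f(x)-f^*\leq\la\nabla f(x),x-x^*\ra\leq\Delta$. This inequality is preserved after a success by Lemma \ref{lem:success}, and after a failure because $f(x)$ does not increase. This proves the last claim.

Define $M(\Delta)=(2^{s+3}KR^s/\Delta)^{1/\kappa}$ and $\bar M=M(\epsilon)$. By Lemma \ref{lem:failure}, a run of Algorithm 1 can fail only if $N<M(\Delta)$. Since $\Delta$ never increases, every run has
\begin{equation}
N\leq1+2M(\Delta).
\label{eq:Nbound}
\end{equation}
In the failed runs, the values of $N$ are distinct powers of two smaller than $\bar M$. Their sum is at most $2\bar M$.

By (\ref{eq:lip}) and (\ref{eq:HN}), the value $\Delta_0$ computed in Step 0 satisfies
\begin{equation}
\Delta_0\leq\epsilon+2R\|e(x_0,Rh)\|\leq\epsilon+2H_{f,p}(\nu,1)R^s .
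\label{eq:D0}
\end{equation}
Hence $\Delta_0/\epsilon\leq1+\bar M^\kappa\leq e^{\kappa\bar M}$. The number $J$ of successful runs is therefore at most $1+\kappa\bar M/\ln\frac43\leq1+4\kappa\bar M$. Number these runs backwards by $i=0,\dots,J-1$. Run $i$ has $\Delta>(4/3)^i\epsilon$. Using (\ref{eq:Nbound}) and $(3/4)^{1/\kappa}\leq1-1/(4\kappa)$, we bound the sum of their values of $N$ by
\[
J+2\bar M\sum_{i\geq0}(3/4)^{i/\kappa}\leq1+12\kappa\bar M .
\]
As $\kappa\geq2$, the sum of $N$ over all runs is at most $1+13\kappa\bar M$.

Step 0 makes two calls, and so does each iteration of Algorithm 1. By Lemma \ref{lem:basic}, the total is at most $12+130\kappa\bar M$. Finally, $(s+3)/\kappa\leq5/2$ and $130\cdot2^{5/2}<740$.
\end{proof}

Combining Theorem \ref{thm:main} with Lemma \ref{lem:decay} and (\ref{eq:sigma}), we obtain three bounds for one and the same method.

\begin{corollary}
\label{cor:main}
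Suppose that H1 holds. Algorithm 2 returns a point with $f(x)-f^*\leq\epsilon$, and its number $T$ of calls satisfies the following bounds for every $\nu\in[0,1]$.
\begin{itemize}
\item[(a)] If $H_{f,p}(\nu)<\infty$, then $T=\cO\big(1+(H_{f,p}(\nu)R^s/\epsilon)^{2/(3s-2)}\big)$.
\item[(b)] If $f$ is separable with constant $\cH$, or more generally satisfies H2 with $\tr\Sigma\leq\cH$, then
\begin{equation}
T\leq12+1400\,(p+\nu)\left(\frac{\cH R^{p+\nu}}\epsilon\right)^{\frac2{3(p+\nu)}}.
\label{eq:new}
\end{equation}
\item[(c)] If $f(x)=\varphi(Ax)$, then $T=\cO\big(1+(H_{\varphi,p}(\nu)\|A\|_F^sR^s/\epsilon)^{1/(2s-1)}\big)$.
\end{itemize}
\end{corollary}

Part (a) is the bound (\ref{eq:old}). It shows that nothing is lost when $f$ has no structure, or when $\cH$ is much larger than $H_{f,p}(\nu)$. In contrast with the accelerated schemes of \cite{GN}, not knowing $\nu$ costs nothing in any of the three cases.

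\begin{remark}
The radius $R$ need not be known. The count in Theorem \ref{thm:main} does not use H1, so we may run Algorithm 2 with radii $R_0,2R_0,4R_0,\dots$ and keep the best output. Summing a geometric series, we see that an $\epsilon$-solution is found within $\cO(1+\ln(R/R_0)+(\cH R^s/\epsilon)^{2/(3s)})$ calls, where $R=\max\{R_0,\|x^*-x_0\|\}$. Only the stopping certificate is lost.
\end{remark}

\section{Schemes that learn from Hessians}

Under H2, the bound (\ref{eq:new}) depends only on the trace of $\Sigma$. We now exploit the whole spectrum $\lambda_1\geq\dots\geq\lambda_n$, still without knowing $\Sigma$. In this section we assume $s>2$, and we put $\alpha=\min\{1,s-2\}$ and $\lambda_{n+1}=0$. The target bound is
\begin{equation}
N_\Sigma(\epsilon)=\min_{0\leq d\leq n}\left\{d+\left(\frac{\lambda_{d+1}R^s}\epsilon\right)^{\frac2{3s-2}}\right\}.
\label{eq:NS}
\end{equation}

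At an iteration of Algorithm 1, consider the rescaled function
\begin{equation}
F(v)=\frac{f(y+\rho G^{1/2}v)}{\tau\Delta}.
\label{eq:F}
\end{equation}
Since $G\preceq I$, it satisfies H2 with the matrix
\begin{equation}
\hat\Sigma=\frac{\rho^s}{\tau\Delta}\,G^{1/2}\Sigma G^{1/2}.
\label{eq:hat}
\end{equation}
For $h=G^{1/2}v$, the test in Step 3.2 reads
\begin{equation}
\delta_I(\nabla F(v),v)\leq\tfrac12,\qquad\|v\|\leq1 .
\label{eq:good}
\end{equation}
We call a symmetric matrix $W$ a \emph{witness} if
\begin{equation}
-\hat\Sigma\preceq W\preceq\hat\Sigma,\qquad\|W\|>\tfrac1{16}.
\label{eq:wit}
\end{equation}
A \emph{local routine} is a procedure that returns either a point satisfying (\ref{eq:good}) or a witness. Lemma \ref{lem:loc1} gives such a routine for the $p$-order oracle. For $p=3$, Lemma \ref{lem:loc2} gives one for the second-order oracle. Neither routine uses $\nu$ or $\Sigma$.

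\begin{mdframed}
\noindent\textbf{Algorithm 3. Gap Reduction with Witnesses}\\[0.15cm]
\textbf{Step 0.} Given $x$, $\Delta$ and $N$, set $Q:=\E$ and $G:=I$.\\
\textbf{Step 1.} Compute $z$ and $y$ by (\ref{eq:zy}), and apply a local routine to (\ref{eq:F}).\\
\textbf{Step 2.} If it returns a point $v$, set $x^+=y+\rho G^{1/2}v$ and $g=\nabla f(x^+)$. If $g=0$, return $x^+$ with success. Otherwise, make a descent if $f(x^+)\leq f(x)-\tau\Delta/4$, and a cut if not, as in Algorithm 1.\\
\textbf{Step 3.} If it returns a witness $W$, take a unit eigenvector $w$ of $W$ for an eigenvalue of largest modulus, and make the dilation
\[
G:=G^{1/2}\left(I-\tfrac12ww^T\right)G^{1/2}.
\]
\textbf{Step 4.} Proceed as in Step 4 of Algorithm 1.
\end{mdframed}

Each dilation decreases $G$ and halves its determinant, and each cut passes the test of Step 3.2. Hence Lemmas \ref{lem:basic} and \ref{lem:success} hold for Algorithm 3, with the same proofs. The following result replaces Lemma \ref{lem:failure}.

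\begin{lemma}
\label{lem:count}
Suppose that H2 holds, and let $\zeta=48\rho^s/(\tau\Delta)$. If $\zeta\lambda_{d+1}\leq1$, then Algorithm 3 makes at most $10\,d\ln(1+\zeta\lambda_1)$ dilations.
\end{lemma}

\begin{proof}
Let the columns of $V\in\R^{n\times d}$ be the first $d$ unit eigenvectors of $\Sigma$, multiplied by $\sqrt{\zeta\lambda_i}$. Then $\zeta\Sigma\preceq I+VV^T$. The potential
\[
P(G)=\det(I+V^TGV)
\]
is always at least one, and $P(I)\leq(1+\zeta\lambda_1)^d$. Since $\ln\frac{10}9>\frac1{10}$, it is enough to prove that each dilation multiplies $P$ by at most $\frac9{10}$.

Put $S=G^{1/2}VV^TG^{1/2}$. By the determinant formula for a rank-one update, the multiplier equals
\begin{equation}
1-\tfrac12\la S(I+S)^{-1}w,w\ra=\tfrac12+\tfrac12\la(I+S)^{-1}w,w\ra .
\label{eq:mult}
\end{equation}
Choose the sign in $X=\pm48W$ so that $Xw=\xi w$ with $\xi=\|X\|$. By (\ref{eq:hat}) and (\ref{eq:wit}), we have $\xi>3$ and $X\preceq G+S\preceq I+S$. Let $t=1/(2+2\xi)$ and $Y=(1-t)I+tX$. Then $\frac12I\preceq Y\preceq I+S$, and therefore
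\[
\la(I+S)^{-1}w,w\ra\leq\la Y^{-1}w,w\ra=\left(1+\frac{\xi-1}{2(\xi+1)}\right)^{-1}\leq\frac45 .
\]
Substituting this into (\ref{eq:mult}) completes the proof.
\end{proof}

This leads to the following complexity bounds.

\begin{theorem}
\label{thm:spectrum}
Suppose that H1 and H2 hold with $s>2$. Consider Algorithm 2 with Algorithm 3 in place of Algorithm 1.
\begin{itemize}
\item[(a)] With the routine of Lemma \ref{lem:loc1}, it returns an $\epsilon$-solution after
\[
\cO\left(\alpha^{-1}L^3\,(1+N_\Sigma(\epsilon))\right),\qquad L=\ln\left(3+\frac{\lambda_1R^s}\epsilon\right),
\]
calls of the $p$-order oracle.
\item[(b)] Let $p=3$. Use the routine of Lemma \ref{lem:loc2}, and replace Step 0 by $x:=x_0$, $\Delta:=R\|\nabla f(x_0)\|$, $N:=1$. Then the method returns an $\epsilon$-solution after
\[
\cO\left(L^3\,(1+N_\Sigma(\epsilon))\right),\qquad L=\ln\left(3+\frac{\lambda_1R^s+\|\nabla^2f(x_0)\|R^2}\epsilon\right),
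\]
calls of the second-order oracle.
\end{itemize}
\end{theorem}

\begin{proof}
Correctness follows from Lemma \ref{lem:success}, as before. Let $d$ attain the minimum in (\ref{eq:NS}). Every run of Algorithm 3 has $\Delta>\epsilon$, so that
\begin{equation}
\frac{\rho^s}{\tau\Delta}\leq\frac{2^sR^s}\epsilon\,N^{-(3s-2)/2}.
\label{eq:scale}
\end{equation}
By Lemma \ref{lem:count}, a run can fail only if
\[
N\leq\bar N=\max\left\{\left(\frac{48\cdot2^s\lambda_{d+1}R^s}\epsilon\right)^{\frac2{3s-2}},\ 10\,d\ln\left(1+\frac{48\cdot2^s\lambda_1R^s}\epsilon\right)\right\}.
\]
Note that $\bar N=\cO(LN_\Sigma(\epsilon))$. If there are $J$ successful runs, the sum of $N$ over all runs is at most $2\bar N+J(1+2\bar N)$. Thus it suffices to show that $J=\cO(L)$ and that each use of the local routine costs $\cO(L/\alpha)$ calls.

In case (a), the first fact follows from (\ref{eq:D0}) and $H_{f,p}(\nu,1)\leq\lambda_1$. The second follows from Lemma \ref{lem:loc1}, because (\ref{eq:scale}) gives $\|\hat\Sigma\|\leq2^s\lambda_1R^s/\epsilon$.

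In case (b) we have $\alpha=1$. By (\ref{eq:second}) applied to $f$, and by convexity,
\[
\|\nabla^2f(x)\|\leq M_2:=2\|\nabla^2f(x_0)\|+\lambda_1(5R)^{s-2}\quad\text{for }\|x-x_0\|\leq5R .
\]
Since $\nabla f(x^*)=0$, the initial value of $\Delta$ is at most $M_2R^2$. Hence $J=\cO(L)$. By Lemma \ref{lem:basic}, $\|\nabla^2F(0)\|\leq\rho^2M_2/(\tau\Delta)\leq4M_2R^2/\epsilon$. So Lemma \ref{lem:loc2} gives the cost $\cO(L)$.
\end{proof}

If $\lambda_j\leq Kj^{-\beta}$ for all $j$, choose $d=\min\{n,\lfloor(KR^s/\epsilon)^{1/\kappa}\rfloor\}$ in (\ref{eq:NS}), with $\kappa=\beta+(3s-2)/2$. This gives $N_\Sigma(\epsilon)\leq2(KR^s/\epsilon)^{1/\kappa}$. For separable functions, (\ref{eq:sigma}) always allows $K=\cH$ and $\beta=1$. In particular, for losses with Lipschitz third derivative, a \emph{second-order} method has complexity $\tilde{\cO}\big(1+(\cH R^4/\epsilon)^{1/6}\big)$.

\section{Lower complexity bounds for separable functions}

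We now show that the preceding exponents cannot be improved. Let $x_0=0$. A \emph{method with $k-1$ calls} chooses test points $x_1,\dots,x_{k-1}$ and an output $x_k$. Each point is given by a rule defined for all possible previous answers of the oracle. In a randomized method, the rules are measurable and also depend on a random seed. The method may know all parameters of the problem class, and no span condition is imposed.

\subsection{Hard functions and Lower Complexity Bounds}
We use the chain of \cite{NES1,GN}, with a flat region in each link as in \cite{WS,DORN}. The construction is standard. What is needed here is the size of its constants in our classes.

Fix a convex function $\psi\in C^\infty(\R)$ such that $\psi=0$ on $(-\infty,0]$, $\psi''$ is supported in $[0,1]$, and $\psi(3/4)=1$. Let
\[
c_p=\max\left\{2\sup|\psi^{(p)}|,\ \sup|\psi^{(p+1)}|\right\}.
\]
Then $|\psi^{(p)}(t)-\psi^{(p)}(t')|\leq c_p\min\{1,|t-t'|\}$, so $H_{\psi,p}(\nu)\leq c_p$ for every $\nu\in[0,1]$. Given $\Lambda>0$ and orthonormal vectors $u_1,\dots,u_k$, define
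\begin{equation}
f(x)=c\sum_{j=1}^k\psi\big(t_{j-1}(x)-t_j(x)-1\big),\qquad t_0(x)\equiv2k,\quad t_j(x)=\frac{\la u_j,x\ra}r,
\label{eq:hard}
\end{equation}
where
\[
r=\frac R{2k^{3/2}},\qquad c=\frac{\Lambda R^s}{c_p(2k)^{3s/2}}.
\]
The next lemma lists the properties of this function.

\begin{lemma}
\label{lem:hard}
The function (\ref{eq:hard}) is convex and satisfies H1 with $f^*=0$. Moreover:
\begin{itemize}
\item[(a)] it is separable with constant $k\Lambda$, and has the form (\ref{eq:erm}) with $\cH=k\Lambda$;
\item[(b)] it satisfies H2 with $\Sigma=2\Lambda\Pi$, where $\Pi$ is the orthogonal projector onto the span of the $u_j$;
\item[(c)] it has the form $\varphi(Ax)$ with $H_{\varphi,p}(\nu)\|A\|_F^s\leq k^{s/2}\Lambda$;
\item[(d)] if $|t_k(x)|\leq\frac14$, then $f(x)\geq ck$.
\end{itemize}
\end{lemma}

\begin{proof}
The function is convex and nonnegative. It vanishes at $x^*=r\sum_j(2k-j)u_j$, and $\|x^*\|\leq2rk^{3/2}=R$.

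Put $u_0=0$ and $a_j=(u_{j-1}-u_j)/r$. Then $f(x)=\sum_j\varphi_j(\la a_j,x\ra)$, where each $\varphi_j$ is a shift of $c\psi$. We have
\[
H_{\varphi_j,p}(\nu)\leq cc_p,\qquad\|a_j\|\leq\frac{\sqrt2}r,\qquad\sum_ja_ja_j^T\preceq\frac4{r^2}\Pi,\qquad cc_p\left(\frac{\sqrt2}r\right)^s=\Lambda .
\]
These relations give (a), with $\ell_j(t)=k\varphi_j(\sqrt2\,t/r)$ in (\ref{eq:erm}). Together with (\ref{eq:sigma}), they give (b). For (c), let $A$ have rows $a_j$ and let $\varphi(v)=\sum_j\varphi_j(v^{(j)})$. Then $\|A\|_F^2\leq2k/r^2$, and $H_{\varphi,p}(\nu)\leq cc_p$ because $\sum_j|h^{(j)}|^p\leq\|h\|^p$. Finally, the arguments of $\psi$ in (\ref{eq:hard}) have mean $1-t_k(x)/k$, so (d) follows from Jensen's inequality.
\end{proof}

We can now prove the lower bound.

\begin{theorem}
\label{thm:lower}
Let $\mathcal M$ be a method with $k-1$ calls, and let $\Lambda>0$.
\begin{itemize}
\item[(a)] If $\mathcal M$ is deterministic and $U\subset\E$ is a subspace of dimension $2k$, then there are orthonormal $u_1,\dots,u_k\in U$ such that, on the function (\ref{eq:hard}),
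\begin{equation}
f(x_k)-f^*\geq\frac{k\Lambda R^s}{c_p(2k)^{3s/2}}.
\label{eq:lower}
\end{equation}
\item[(b)] If $\mathcal M$ is randomized, its points always satisfy $\|x_i\|\leq DR$, and $n\geq k+128D^2k^5$, then there is a function (\ref{eq:hard}) for which (\ref{eq:lower}) holds with probability at least $\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider a simulated run in which the $i$th call is answered using only the first $i$ terms of (\ref{eq:hard}). In this run, $x_i$ depends only on $u_1,\dots,u_{i-1}$ and on the seed. Suppose that
\begin{equation}
|t_j(x_i)|\leq\tfrac14\quad\text{for all }1\leq i\leq j\leq k .
\label{eq:event}
\end{equation}
Then every term with $j>i$ has argument at most $-\frac12$ at $x_i$, and so vanishes near $x_i$. By induction, the simulated run coincides with the true run on $f$. Lemma \ref{lem:hard}(d) then gives (\ref{eq:lower}).

In case (a), choose successively a unit vector $u_i\in U$ orthogonal to $x_1,\dots,x_i$ and to $u_1,\dots,u_{i-1}$. These are at most $2k-1$ linear conditions, and they ensure (\ref{eq:event}).

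In case (b), choose the orthonormal system uniformly at random. Given the seed and $u_1,\dots,u_{i-1}$, each $u_j$ with $j\geq i$ is uniform on the unit sphere of a subspace of dimension $n-i+1$. Hence the expectation of $t_j(x_i)^2$ is at most $4D^2k^3/(n-k)$. By Markov's inequality and a union bound, (\ref{eq:event}) fails with probability at most $64D^2k^5/(n-k)\leq\frac12$. By averaging, the same is true for some fixed orthonormal system.
\end{proof}

Suitable choices of $\Lambda$ and $U$ match each of our upper bounds.

\begin{corollary}
\label{cor:lower}
Suppose that a deterministic method with $k-1$ calls finds an $\epsilon$-solution of every problem that satisfies H1 and belongs to one of the following classes.
\begin{itemize}
\item[(a)] Functions (\ref{eq:erm}) with a given $\cH$, where $n\geq2k$. Then $k\geq\frac12\left(\cH R^s/(c_p\epsilon)\right)^{2/(3s)}$.
\item[(b)] Functions $\varphi(Ax)$ with $H_{\varphi,p}(\nu)\|A\|_F^s\leq K$, where $n\geq2k$. Then $(KR^s/\epsilon)^{1/(2s-1)}=\cO(k)$.
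\item[(c)] Functions satisfying H2 with a given $\Sigma$, in any dimension. Then $N_\Sigma(\epsilon)=\cO(k)$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a) and (b), use (\ref{eq:lower}) with $\Lambda=\cH/k$ and $\Lambda=Kk^{-s/2}$, respectively. In case (c), if $2k>n$ or $\lambda_{2k}=0$, then $N_\Sigma(\epsilon)<2k$. Otherwise, let $U$ be spanned by the first $2k$ eigenvectors of $\Sigma$, and let $\Lambda=\lambda_{2k}/2$. Then $2\Lambda\Pi\preceq\Sigma$, so the hard function belongs to the class. Now (\ref{eq:lower}) gives $\lambda_{2k}R^s/\epsilon\leq4c_p(2k)^{(3s-2)/2}$, and we take $d=2k-1$ in (\ref{eq:NS}).
\end{proof}

\subsection{Discussion}
Corollaries \ref{cor:main} and \ref{cor:lower} determine the best possible error after $k$ calls in high dimension, up to factors depending only on $p$. In the table below the constant of the class and $R$ are set to one. The first row is the known rate.
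\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Constant of the class & any $s=p+\nu$ & $s=3$ & $s=4$\\
\hline
$H_{f,p}(\nu)$ & $k^{-(3s-2)/2}$ & $k^{-7/2}$ & $k^{-5}$\\
$\cH$ (separable functions) & $k^{-3s/2}$ & $k^{-9/2}$ & $k^{-6}$\\
$H_{\varphi,p}(\nu)\|A\|_F^s$ & $k^{-(2s-1)}$ & $k^{-5}$ & $k^{-7}$\\
\hline
\end{tabular}
\end{center}

There is no conflict with Theorem 5.5 of \cite{GN}. A chain with $k$ unit links has a bounded H\"older constant, but its constant $\cH$ is of order $k$. To be written as an empirical risk with $\cH=\cO(1)$, it must be divided by $k$. The bound (\ref{eq:new}) shows that no other separable function avoids this loss.

The lower bound of \cite{GN} applies while the number of steps is below about half of the dimension. In Corollary \ref{cor:lower}(c), the spectrum takes over the role of the dimension: what resists $k$ calls is $\lambda_{2k}$. By Theorem \ref{thm:spectrum}, knowing $\Sigma$ in advance would save a deterministic method only logarithmic factors.

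These lower bounds concern the oracle of $f$. They do not apply to methods that read the vectors $a_i$ or access individual terms. The restriction on randomized methods in Theorem \ref{thm:lower}(b) is met by Algorithm 2 with $D=5$, but we do not know whether it can be removed.

\section{Conclusion}
We have shown that the deterministic oracle complexity of minimizing separable convex functions with $\nu$-H\"older continuous $p$th derivatives is of order $\epsilon^{-2/[3(p+\nu)]}$ in high dimension. This is below the complexity of the full H\"older class for every $p\geq2$ and every $\nu$. One universal method attains both bounds, because it adapts to the directions in which the Taylor models are inaccurate as well as to the exponent $\nu$. For $p+\nu>2$, a variant is nearly optimal for every smoothness operator, and for $p=3$ it needs only Hessians.

Our estimates count calls of the oracle. The constants are large and centers of gravity are expensive to compute, so we make no claim about running time. It would be useful to obtain (\ref{eq:new}) with a cheaper center. It also remains open whether random test points far from $x_0$ can reduce the complexity further.

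\appendix
\section{Auxiliary Results}

\subsection{Results for Gaussian measures}
We use two published inequalities. The first is Gr\"unbaum's inequality for log-concave densities \cite[Lemma 5.12]{LV}: every halfspace containing the mean has probability at least $1/e$. The restriction of $\mu$ to a convex set $Q$ of positive measure is log-concave. So, for $z$ as in (\ref{eq:zy}) and $g\neq0$,
\begin{equation}
\frac1e\leq\frac{\mu(\{w\in Q:\la g,w-z\ra\leq0\})}{\mu(Q)}\leq1-\frac1e .
\label{eq:grunbaum}
\end{equation}
The second is \v{S}id\'ak's inequality \cite{SID}: centered jointly Gaussian variables $\xi_j$ and numbers $b_j\geq0$ satisfy $\Pr(|\xi_j|\leq b_j\text{ for all }j)\geq\prod_j\Pr(|\xi_j|\leq b_j)$.

The following lemma shows that the shape of the trust region matters only through its determinant.

\begin{lemma}
\label{lem:gauss}
Let $0\prec G\preceq I$, $\|x^*-x_0\|\leq R$ and
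\[
S=\{w:\ |\la g_j,w\ra|\leq2\sigma\|g_j\|_G,\ j=1,\dots,k\}.
\]
Then $\mu(x^*+S)\geq e^{-R^2/(2\sigma^2)}(\det G)^{1/2}(0.95)^k$.
\end{lemma}

\begin{proof}
Let $\gamma_G$ be the centered Gaussian measure with covariance $\sigma^2G$, and let $b=x^*-x_0$. Since $S=-S$,
\[
\mu(x^*+S)=e^{-\|b\|^2/(2\sigma^2)}\int_S\cosh\left(\frac{\la b,w\ra}{\sigma^2}\right)d\gamma_I(w)\geq e^{-R^2/(2\sigma^2)}\gamma_I(S).
\]
As $\|w\|^2\leq\la G^{-1}w,w\ra$, comparison of the densities gives $\gamma_I(S)\geq(\det G)^{1/2}\gamma_G(S)$. Under $\gamma_G$, the variable $\la g_j,w\ra$ has standard deviation $\sigma\|g_j\|_G$. Each constraint of $S$ therefore has probability at least $0.95$, and \v{S}id\'ak's inequality gives $\gamma_G(S)\geq(0.95)^k$.
\end{proof}

\subsection{Results for the local routines}
In this subsection, $F$ is convex and satisfies H2 with the matrix $\hat\Sigma$ and $s>2$. Both routines turn an error in a gradient into an error in a Hessian by bisection.

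\begin{lemma}
\label{lem:bisect}
Let $|\chi(t)-\chi(t')|\leq\Gamma|t-t'|^\alpha$ on $[0,1]$, and let $\int_0^1\chi(t)\,dt\geq a+\frac1{16}$. Starting from $[0,1]$, stop if $\chi>a$ at the midpoint of the current interval, and otherwise pass to the half on which the mean of $\chi$ is larger. This process stops after $\cO(\alpha^{-1}\ln(2+\Gamma))$ steps.
\end{lemma}

\begin{proof}
The mean of $\chi$ on the current interval is always at least $a+\frac1{16}$. Once its length $l$ satisfies $\Gamma l^\alpha<\frac1{16}$, we have $\chi>a$ on the whole interval.
\end{proof}

In both applications, an antiderivative of $\chi$ is given by $\nabla F$ along a segment. Thus each step of the bisection costs one call of the second-order oracle. The first routine works for every $p$.

\begin{lemma}
\label{lem:loc1}
A point satisfying (\ref{eq:good}), or a witness, can be found with $\cO(\alpha^{-1}\ln(2+\|\hat\Sigma\|))$ calls of the $p$-order oracle.
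\end{lemma}

\begin{proof}
Let $\Phi$ be the Taylor polynomial of degree $p$ of $F$ at $0$. Find $v$ with $\|v\|\leq1$ and $\delta_I(\nabla\Phi(v),v)\leq\frac14$. If (\ref{eq:good}) holds, return $v$. Otherwise, (\ref{eq:lip}) shows that $b=\nabla F(v)-\nabla\Phi(v)$ satisfies $\|b\|>\frac18$.

Let $W(t)=\nabla^2F(tv)-\nabla^2\Phi(tv)$, so that $W(0)=0$. We claim that
\begin{equation}
\pm(W(t)-W(t'))\preceq|t-t'|^\alpha\hat\Sigma,\qquad t,t'\in[0,1].
\label{eq:Wt}
\end{equation}
For $p=2$, this follows directly from H2. For $p\geq3$, consider the function $t\mapsto\la W(t)u,u\ra$. Its derivatives of order at most $p-2$ vanish at $0$. By H2, its derivative of order $p-2$ is bounded in modulus by $\la\hat\Sigma u,u\ra$ on $[0,1]$. Hence so is its first derivative, which proves (\ref{eq:Wt}) with $\alpha=1$.

The function $\chi(t)=\la W(t)v,b\ra/\|b\|$ has integral $\|b\|>\frac18$. Lemma \ref{lem:bisect}, with $a=\frac1{16}$ and $\Gamma=\|\hat\Sigma\|$, finds $t$ with $\chi(t)>\frac1{16}$. By (\ref{eq:Wt}) with $t'=0$, the matrix $W(t)$ is a witness.
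\end{proof}

The second routine relies on Nesterov's observation that convexity controls the third derivative \cite{NES1,NES2}. For $p=3$, condition H2 implies
\begin{equation}
\pm\left(\nabla^2F(x+v)-2\nabla^2F(x)+\nabla^2F(x-v)\right)\preceq\|v\|^{s-2}\hat\Sigma .
\label{eq:second}
\end{equation}
Indeed, the matrix in parentheses equals $\int_0^1\big(D^3F(x+tv)-D^3F(x+(t-1)v)\big)[v]\,dt$.

\begin{lemma}
\label{lem:loc2}
Let $p=3$. A point satisfying (\ref{eq:good}), or a witness, can be found with
\[
\cO\big(\ln(2+\|\hat\Sigma\|+\|\nabla^2F(0)\|)\big)
\]
calls of the second-order oracle.
\end{lemma}

\begin{proof}
Put $C=\nabla^2F(0)$, $B=2C+\frac14I$ and $\tilde F(v)=F(v)+\frac1{16}\|v\|^2$. Starting from $v_0=0$, compute for $i=1,2,\dots$
\begin{gather*}
v_i=\arg\min_{\|v\|\leq1}\left\{\la\nabla\tilde F(v_{i-1}),v\ra+\tfrac12\|v-v_{i-1}\|_B^2\right\},\\
d_i=v_i-v_{i-1},\qquad r_i=\nabla\tilde F(v_i)-\nabla\tilde F(v_{i-1})-Bd_i .
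\end{gather*}
Return $v_i$ as soon as it satisfies (\ref{eq:good}). Otherwise, continue as long as
\begin{equation}
\|r_i\|_{B^{-1}}\leq\tfrac78\|d_i\|_B .
\label{eq:test}
\end{equation}

We first bound the number of these iterations. The point $v_i$ is the projection of $v_{i-1}-B^{-1}\nabla\tilde F(v_{i-1})$ onto the unit ball in the norm $\|\cdot\|_B$. Projections are nonexpansive, so $\|d_{i+1}\|_B\leq\|r_i\|_{B^{-1}}$. Thus, while (\ref{eq:test}) holds,
\[
\|r_i\|\leq\|B\|^{1/2}\|r_i\|_{B^{-1}}\leq\|B\|^{1/2}(7/8)^i\|d_1\|_B\leq(7/8)^i\|B\| .
\]
Optimality of $v_i$ means that $\delta_I(\nabla\tilde F(v_i)-r_i,v_i)=0$. By (\ref{eq:lip}), $\delta_I(\nabla F(v_i),v_i)\leq2\|r_i\|+\frac14$. Therefore, within $\cO(\ln(2+\|C\|))$ iterations, either we return a point or (\ref{eq:test}) fails.

Suppose that (\ref{eq:test}) fails at iteration $i$. Then $r_i\neq0$ and $d_i\neq0$. Define
\[
v(t)=v_{i-1}+td_i,\qquad\chi(t)=\frac{\la(\nabla^2\tilde F(v(t))-B)d_i,B^{-1}r_i\ra}{\|d_i\|_B\,\|r_i\|_{B^{-1}}}.
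\]
The integral of $\chi$ over $[0,1]$ is $\|r_i\|_{B^{-1}}/\|d_i\|_B>\frac78$. To estimate its Lipschitz constant, take any $u$ with $\|u\|_B\leq1$, so that $\|u\|^2\leq4$, and let $\theta(t)=\la\nabla^2F(v(t))u,u\ra$. By convexity and (\ref{eq:second}) at $x=0$,
\[
0\leq\theta(t)\leq\la(2C+\hat\Sigma)u,u\ra\leq1+4\|\hat\Sigma\| .
\]
Since $\|d_i\|\leq2$, condition H2 shows that the oscillation of $\theta'$ on $[0,1]$ is at most $16\|\hat\Sigma\|$. By the mean value theorem, $|\theta'|\leq\Gamma:=1+20\|\hat\Sigma\|$. A symmetric bilinear form has the same norm as its quadratic form, so $\chi$ is $\Gamma$-Lipschitz. Lemma \ref{lem:bisect} then finds $v=v(t)$ with $\chi(t)>\frac34$.

With two more calls, compute
\[
W_1=\nabla^2F(v)-2C+\nabla^2F(-v),\qquad W_2=\nabla^2F(2v)-2\nabla^2F(v)+C .
\]
By (\ref{eq:second}), both matrices lie between $-\hat\Sigma$ and $\hat\Sigma$. Suppose that both have norm at most $\frac1{16}$. Then convexity gives
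\[
\tfrac12C-\tfrac1{32}I\preceq\nabla^2F(v)\preceq2C+\tfrac1{16}I .
\]
Hence $\frac14B\preceq\nabla^2\tilde F(v)\preceq B$, and so $\chi(t)\leq\frac34$, a contradiction. Thus the one of $W_1$, $W_2$ with the larger norm is a witness.
\end{proof}

\end{document}
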